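\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,total={6.7in,9.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}

\title{Two Timescale Stochastic Approximation with Controlled Markov Noise
and a Divergent Faster Iterate: Exact Step-size Conditions and
Off-policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove almost sure convergence of the slower iterate of a two time-scale
stochastic approximation with controlled Markov noise, in a regime where the
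faster iterate need not converge or even stay bounded. For non-increasing step
sizes, the faster ones may vanish arbitrarily slowly and the faster noise needs
only a moment of order greater than one. For arbitrary deterministic vanishing
step sizes, we give explicit conditions that are necessary and sufficient for
the slower iterate of every stable system in the class to converge to an
internally chain transitive set of the averaged differential inclusion. The
result contains the main theorem of Karmakar and Bhatnagar. As an application,
we show that off-policy temporal difference learning with gradient correction
converges with no projection, no stability assumption and no summability
condition on the faster step sizes.
\end{abstract}

\section{Introduction}

Two time-scale stochastic approximation \cite{borkar97} couples a slower
iterate $\theta_n$, with step sizes $a(n)$, to a faster iterate $w_n$, with
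step sizes $b(n)$. Usually $\theta_n$ is the output and $w_n$ is auxiliary, such
as a critic or a gradient correction in reinforcement learning. The data then
come from a single trajectory, so both recursions contain Markov noise.

Karmakar and Bhatnagar \cite{kb} treated Markov noise that depends on the
iterates and on a further control. They assume Lipschitz drifts, conditional
second moments, bounded iterates, and a Lipschitz globally attracting
equilibrium $\lambda(\theta)$ of the faster dynamics. Their step sizes are
non-increasing, with $a(n)/b(n)\to0$ and $\sum_n(a(n)^2+b(n)^2)<\infty$. They
first prove that $w_n-\lambda(\theta_n)\to0$ almost surely. From this they
deduce that $\theta_n$ converges to an internally chain transitive set of an
averaged differential inclusion.

Here we show that the second conclusion does not need the first, and we
determine exactly which step sizes guarantee it. For non-increasing step sizes
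with $a(n)/b(n)\to0$ and noise of finite variance, the answer is
\[
\sum_n a(n)^2<\infty ,
\]
however slowly $b(n)$ tends to zero. For instance, one may take $a(n)=1/n$ and
$b(n)=1/\log\log n$. The faster noise may even have infinite variance. The
faster iterate can then make infinitely many large excursions, but almost surely
these occupy a vanishing part of the slower time. For irregular step sizes, such
as those of nested loops, this can fail, and a series test, (S4) below, gives
the exact boundary. We also allow set-valued or discontinuous drifts,
discontinuous kernels and set-valued attractors.

The closest extension of \cite{kb} is due to Yaji and Bhatnagar \cite{yb}, who
already allow set-valued drifts and attractors. Borkar \cite{borkar25} removes
the attractor assumption for finite irreducible chains and square summable step
sizes. Mahadevan, Chen, Liu and Zhang \cite{mclz} prove boundedness and
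convergence under Markov noise on general spaces. Vidyasagar \cite{vid} does so
by a martingale method, and Crisafulli and Teel \cite{ct} treat hybrid
inclusions. All these works assume or prove that the faster iterate is almost
surely bounded and that its noise is asymptotically negligible on the faster
clock. Hence none covers the regime above. On the other hand, we keep a compact
noise space and a faster attractor, so we do not subsume \cite{borkar25} or
\cite{mclz}.

For a single recursion, the relation between a $p$th noise moment and
$\sum_na(n)^p<\infty$ is studied by Nguyen et al.\ \cite{nguyen}. Lauand and
Meyn \cite{lm} treat polynomial step sizes that are not square summable,
including Polyak--Ruppert averages, which do not feed back into the recursion.
Our series test is modelled on the classical condition
$\sum_ne^{-c/a(n)}<\infty$ for sub-Gaussian noise \cite{benaim99,ky}, and on
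exponential criteria for the strong law \cite{nagaev}. Averaging by occupation
measures is taken from \cite{borkar06,kb,yb}.

Section \ref{sec:def} gives the assumptions and states the theorems. Section
\ref{sec:main} proves convergence. Section \ref{sec:disc} proves that the
step-size conditions are necessary and gives a criterion for stability. Section
\ref{sec:app} treats off-policy learning, and Section \ref{sec:con} concludes.

\section{Background, Problem Definition, and Assumptions}\label{sec:def}

\subsection{\textit{Definition and Notation}}

We write $|\cdot|$ for the Euclidean norm, $\co$ for the convex hull, and
$\mathcal P(S)$ for the probability measures on $S$ with the weak topology. The
constant $C$ may change from line to line. In pathwise arguments it may depend
on the sample point.

A set-valued map $F$ is \emph{Marchaud} if it has a closed graph, non-empty
compact convex values and at most linear growth. The solutions of
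$\dot y\in F(y)$ on $[0,T]$ that start in a compact set then form a compact
subset of $C([0,T])$ \cite[Chapter 2]{aubin}. A set is \emph{invariant} if it
contains a solution on $\R$ through each of its points. A \emph{global
attractor} is a compact invariant set that attracts all solutions, uniformly
over compact sets of initial points.

A compact set $L$ is \emph{internally chain transitive} if, for all
$\epsilon,T>0$, any two of its points are joined by finitely many solution
segments in $L$, each of duration more than $T$, with jumps of size at most
$\epsilon$. Such a set is invariant \cite{bhs}, so it lies in the global
attractor when there is one.

\begin{lem}[{\cite[Theorems 4.1 and 4.3]{bhs}}]\label{bhs}
Let $F$ be Marchaud, and let $y$ be bounded and uniformly continuous on
$[0,\infty)$. Suppose every limit point of $y(u+\cdot)$ as $u\to\infty$, for
locally uniform convergence on $\R$, solves $\dot y\in F(y)$. Then the limit set
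of $y$ is internally chain transitive.
\end{lem}

A Lipschitz path $y$ solves a Marchaud inclusion as soon as
\begin{equation}\label{quot}
\frac{y(\tau')-y(\tau)}{\tau'-\tau}\in\co F\big(y([\tau,\tau'])\big)
\qquad\text{for all }\tau<\tau'.
\end{equation}
Indeed, let $\tau'\downarrow\tau$ at a point of differentiability and use upper
semicontinuity.

For a non-negative sequence $\gamma$, a vector sequence $\zeta$ and a set $J$ of
integers, put
\[
\gamma(J)=\sum_{n\in J}\gamma(n),\quad
\var_\gamma(J)=\sum_{n\in J}|\gamma(n+1)-\gamma(n)|,\quad
\osc_\gamma(\zeta,J)=\max_{J'}\Big|\sum_{n\in J'}\gamma(n)\zeta_{n+1}\Big|,
\]
where $J'$ ranges over the intervals contained in $J$. A \emph{$p$-noise} is a
martingale difference sequence whose conditional $p$th moments are bounded by a
deterministic constant.

\subsection{\textit{Problem Definition}}

We study $x_n=(\theta_n,w_n)\in\R^{d_1}\times\R^{d_2}=\R^d$ given by
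\begin{align*}
\theta_{n+1}&=\theta_n+a(n)\big[V^{(1)}_n+M^{(1)}_{n+1}\big],\\
w_{n+1}&=w_n+b(n)\big[V^{(2)}_n+M^{(2)}_{n+1}\big].
\end{align*}
Throughout, $(a,b)$ is a \emph{schedule}: both sequences are deterministic and
non-negative, tend to zero, and have infinite sums. For $i=1,2$ we assume the
following.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item There is a process $Z^{(i)}_n$ in a compact metric space $S^{(i)}$. Let
$Q^{(i)}_n$ be the conditional law of $Z^{(i)}_{n+1}$ at time $n$, for some
filtration to which $x_n$ and $Z^{(i)}_n$ are adapted. Almost surely,
\[
(x_n,Z^{(i)}_n,V^{(i)}_n,Q^{(i)}_n)\in\Gamma^{(i)}\qquad\text{for all }n.
\]
Here $\Gamma^{(i)}\subset\R^d\times S^{(i)}\times\R^{d_i}\times\mathcal
P(S^{(i)})$ is closed, projects onto $\R^d\times S^{(i)}$, and satisfies
$|v|\le K(1+|x|)$ at each of its points $(x,z,v,q)$.

\item For a filtration $\F_n$ to which $x_n$ is adapted, $M^{(i)}$ is a
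martingale difference sequence, and for some $p_i\in(1,\infty)$,
\[
\E\big[|M^{(i)}_{n+1}|^{p_i}\,\big|\,\F_n\big]\le K(1+|x_n|)^{p_i}.
\]
\end{enumerate}

Let $\Gamma^{(i)}_x$ be the section of $\Gamma^{(i)}$ at $x$, which is compact,
and write $qf=\int f\,dq$. The ergodic occupation measures and the averaged
drifts are
\begin{align*}
D^{(i)}(x)&=\Big\{\nu\in\mathcal P(\Gamma^{(i)}_x):
 \int(qf-f(z))\,d\nu=0\text{ for all }f\in C(S^{(i)})\Big\},\\
F^{(i)}(x)&=\Big\{\int v\,d\nu:\nu\in D^{(i)}(x)\Big\}.
\end{align*}

\begin{rmk}\label{classical}
In \cite{kb}, $V^{(1)}_n=h(x_n,Z^{(1)}_n)$ and
$Q^{(1)}_n=p^{(1)}(\cdot|Z^{(1)}_n,U_n,x_n)$. Here $h$ is continuous and
uniformly Lipschitz in $x$, the kernel is continuous, and the control $U_n$ lies
in a compact metric space. The faster recursion has the same form. We call such
systems \emph{classical}. They satisfy (A1) with
$\Gamma^{(1)}=\{(x,z,h(x,z),p^{(1)}(\cdot|z,u,x))\}$. Every measure on
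$\Gamma^{(1)}_x$ lifts to a measure on the pairs $(z,u)$, so $F^{(1)}$ is the
averaged map of \cite{kb}, and likewise $F^{(2)}$. For a discontinuous drift of
linear growth, or a discontinuous kernel, take the closure of this set.
\end{rmk}

\begin{lem}
The maps $F^{(1)}$ and $F^{(2)}$ are Marchaud.
\end{lem}
\begin{proof}
Convexity and linear growth are clear. If $x_r\to x$ and
$\nu_r\in D^{(i)}(x_r)$, the $\nu_r$ are carried by one compact set. Their limit
points lie in $D^{(i)}(x)$, because $\Gamma^{(i)}$ is closed and $qf-f(z)$ is
continuous. So the graph is closed.

Suppose $D^{(i)}(x)$ is empty. By compactness, finitely many of its constraints
are already incompatible. A separating hyperplane gives an $f$ with $qf<f(z)$ on
all of $\Gamma^{(i)}_x$. This is impossible when $z$ minimizes $f$.
\end{proof}

\subsection{\textit{Other assumptions and the convergence theorem}}

\begin{enumerate}[label=\textbf{(A\arabic*)},start=3]
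\item For each $\theta$, the inclusion $\dot w\in F^{(2)}(\theta,w)$ has a
global attractor $\lambda(\theta)$. The map $\lambda$ is locally bounded and its
graph $\Lambda$ is closed.
\end{enumerate}
The slower inclusion is
\begin{equation}\label{slow}
\dot\theta\in\hat h(\theta):=\co\bigcup_{w\in\lambda(\theta)}F^{(1)}(\theta,w).
\end{equation}
The map $\hat h$ is locally bounded, and by Carath\'eodory's theorem it has a
closed graph and compact values. We use it only along bounded paths. After
composing it with the projection onto a large ball, we may treat it as Marchaud.

Define the two clocks $t(n)=\sum_{k<n}a(k)$ and $s(n)=\sum_{k<n}b(k)$, and the
\emph{windows} and \emph{blocks}
\[
W_m=\{n:m\le t(n)<m+1\},\qquad I_j=\{n:j\le s(n)<j+1\}.
\]
Then $a(W_m)\to1$ and $b(I_j)\to1$. Let $A_j=a(I_j)$ be the slower time that
passes during block $j$, and put $\alpha(n)=A_j$ for $n\in I_j$. For an integer
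$T\ge0$, the last $T$ units of faster time before $n$ are described by
\[
n[T]=\min\{k:s(n)-s(k)\le T\},\qquad P_T(n)=\{k:n[T]\le k<n\},\qquad
\beta_T(n)=\max_{k\in P_T(n)}b(k),
\]
with $\max\emptyset=0$. Note that $w_{n[0]}=w_n$.

A set $E\subset\mathbb N$ is \emph{negligible} if $a(E\cap W_m)\to0$. Our
conditions on the schedule are as follows.

\begin{enumerate}[label=\textbf{(S\arabic*)}]
\item $\sum_na(n)^{p_1}<\infty$ and $\var_a(W_m)\to0$.
\item $A_j\to0$.
\item For all $T\ge1$ and $\epsilon>0$, the set
$\{n:\var_b(P_T(n))>\epsilon\}$ is negligible.
\item For all $T\ge1$ and $c>0$ there is a negligible set $E$ such that
\[
\sum_{n\notin E,\ a(n)>0}a(n)\,\beta_T(n)^{c/\alpha(n)}<\infty .
\]
\end{enumerate}
Condition (S2) is the usual separation of time-scales, read on blocks. The main
point is that (S4) replaces $\sum_nb(n)^2<\infty$. For regular schedules it
amounts to $\sum_na(n)b(n)^{cb(n)/a(n)}<\infty$. None of the four conditions
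involves $p_2$. For comparison we also use
\begin{enumerate}[label=\textbf{(S\arabic*)},start=5]
\item $\sum_nb(n)^{p_2}<\infty$ and $\var_b(I_j)\to0$.
\end{enumerate}

We replace boundedness of $w_n$ by uniform integrability in time. The
\emph{stability event} $\Omega_s$ is the event that $\sup_n|\theta_n|<\infty$,
$\sum_n(a(n)|w_n|)^{p_1}<\infty$, and
\begin{equation}\label{ui}
\lim_{R\to\infty}\ \sup_{T\ge0}\ \limsup_{m\to\infty}
\sum_{n\in W_m}a(n)\big(|w_{n[T]}|-R\big)^+=0 .
\end{equation}
Under (S1) it contains $\{\sup_n|x_n|<\infty\}$. Lemma \ref{stab} gives drift
conditions under which it has probability one.

Let $\bar\theta$ be the piecewise linear path with $\bar\theta(t(n))=\theta_n$,
and let $L$ be the set of limit points of $\{\theta_n\}$.

\begin{thm}[Slower timescale result]\label{main}
Assume (A1)--(A3) and (S1)--(S4). Almost surely on $\Omega_s$:
\begin{enumerate}[label=(\roman*)]
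\item $\sum_{n\in W_m}a(n)\dist(x_n,\Lambda)\to0$;
\item every limit point of $\bar\theta(u+\cdot)$ as $u\to\infty$ solves
\eqref{slow}, and $L$ is an internally chain transitive set of \eqref{slow}.
\end{enumerate}
If (S5) also holds, then almost surely on $\{\sup_n|x_n|<\infty\}$:
\begin{enumerate}[label=(\roman*),start=3]
\item $(\theta_n,w_n)\to\{(\theta,w):\theta\in L,\ w\in\lambda(\theta)\}$.
\end{enumerate}
\end{thm}

\begin{thm}[Converse]\label{converse}
Fix $p_1,p_2>1$ and a schedule that violates one of (S1)--(S4). There is a
classical system satisfying (A1)--(A3), with finite state and control spaces,
linear single-valued $\lambda$ and uniformly bounded iterates, for which
\eqref{slow} has a global attractor and, almost surely, $\theta_n$ does not
converge to it. In particular (ii) fails. If the schedule violates (S5), there
is such a system in which, almost surely, $w_n-\lambda(\theta_n)\not\to0$.
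\end{thm}

\begin{cor}\label{mono}
Let $(a,b)$ be a non-increasing schedule with $a(n)/b(n)\to0$. Then (i) and (ii)
hold almost surely on $\Omega_s$, for every system satisfying (A1)--(A3), if and
only if $\sum_na(n)^{p_1}<\infty$.
\end{cor}

\begin{rmk}
The hypotheses of the main theorem of \cite{kb} imply (A1)--(A3) and (S1)--(S5)
with $p_1=p_2=2$ (see the proof of Corollary \ref{mono}), and its conclusion is
(ii)--(iii). For $a(n)=n^{-u}$ and $b(n)=n^{-v}$, that theorem needs
$1/2<v<u\le1$. Corollary \ref{mono} allows $0<v<u\le1$ with $u>1/p_1$, for every
$p_2>1$.
\end{rmk}

\begin{rmk}[Nested loops]
Condition (S4) does not follow from (S1)--(S3). Fix $u,v>0$, and put
$A_j=(\log(j+3))^{-u}$ and $N_j=\lceil\exp((\log(j+3))^v)\rceil$. In round
$j\ge0$, take $2^j$ steps with $(a,b)=(2^{-j}A_j,0)$ and then $N_j$ steps with
$(a,b)=(0,1/N_j)$. Round $j$ is the block $I_j$, and (S1)--(S3) hold. On its
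slower steps,
\[
\beta_T(n)^{c/\alpha(n)}=N_{j-T}^{-c/A_j}
=\exp\big(-(c+o(1))(\log j)^{u+v}\big).
\]
If $u+v>1$, this gives (S4). If $u+v\le1$ and $c=1/4$, it is at least
$j^{-1/2}\ge1/m$ on $W_m$ for large $m$, so (S4) fails. Thus convergence is
guaranteed exactly when $u+v>1$.
\end{rmk}

\section{Main Results}\label{sec:main}

We first describe the idea. The noise disturbs a given block with probability at
most a power of the faster step size. These probabilities need not be summable.
But one disturbance affects only about $A_j$ units of slower time, so about
$c/A_j$ blocks must be disturbed in one window before $\theta_n$ is affected.
This is the origin of the exponent in (S4).

The first lemma controls a noise on its own clock. The second, which is the key
step, controls the faster noise on the slower clock.

\begin{lem}\label{own}
Let $\zeta$ be a $p$-noise with $p>1$, let $\gamma(n)\ge0$ be adapted, and let
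$J_m$ be disjoint deterministic finite intervals. Then
$\osc_\gamma(\zeta,J_m)\to0$ almost surely on the event
$\{\sum_n\gamma(n)^p<\infty,\ \sup_m\gamma(J_m)<\infty\}$.
\end{lem}
\begin{proof}
Replace $\gamma(n)$ by $0$ from the first index at which one of the running sums
exceeds an integer $N$. We may thus assume that all these sums are at most $N$.

Let $\xi_{n+1}$ equal $\gamma(n)\zeta_{n+1}$ when this has norm at most $1$, and
$0$ otherwise. The discarded part has conditional first absolute moment at most
$C\gamma(n)^p$. So it and its conditional mean are almost surely absolutely
summable, and it remains to treat $\xi_{n+1}-\E[\xi_{n+1}|\F_n]$.

Put $r=\max(2,2p-2)\ge p$. Then
\[
\E[|\xi_{n+1}|^r|\F_n]\le C\gamma(n)^p,\qquad
\Big(\sum_{n\in J_m}\E[|\xi_{n+1}|^2|\F_n]\Big)^{r/2}
\le C\sum_{n\in J_m}\gamma(n)^p .
\]
For $p\le2$ the second bound follows from the first. For $p>2$ it follows from
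H\"older's inequality $(\sum\gamma^2)^{p-1}\le(\sum\gamma)^{p-2}\sum\gamma^p$.

The Burkholder--Rosenthal inequality \cite[Theorem 2.11]{hh} bounds the $r$th
moment of the maximum of a martingale by a constant times the sum of two terms:
the $(r/2)$th moment of its predictable variation, and the total $r$th moment of
its increments. So the oscillation over $J_m$ has $r$th moment at most
$C\,\E\sum_{J_m}\gamma(n)^p$. This is summable in $m$.
\end{proof}

\begin{lem}\label{key}
Assume (S2) and (S4). Let $\zeta$ be a $p$-noise for some $p>1$, and let
$T\ge1$, $\delta>0$. Then $B=\{n:\osc_b(\zeta,P_T(n))>\delta\}$ is almost surely
negligible.
\end{lem}
\begin{proof}
We may take $p\le2$. Put $\kappa=(p-1)/2$ and $\beta=\beta_{T+1}$. For
$n\in I_j$ let $P'(n)=\{k:k_j\le k<n\}$, where $k_j=\min\{k:s(k)\ge j-T\}$.
These intervals increase with $n\in I_j$, and
$P_T(n)\subset P'(n)\subset P_{T+1}(n)$. By the inequalities of Doob and
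Burkholder,
\begin{equation}\label{oneblock}
P\big(\osc_b(\zeta,P'(n))>\delta\,\big|\,\F_{k_j}\big)
\le C\sum_{k\in P'(n)}b(k)^p\le C\beta(n)^{2\kappa}.
\end{equation}

Fix $\eta>0$ and put $c=\kappa\eta/2$. Take $E$ from (S4) for $T+1$ and $c$. We
ignore indices with $a(n)=0$. The numbers
\[
e_m=2^{-m}+\sum_{n\in W_m\setminus E}a(n)\beta(n)^{c/\alpha(n)}
\]
are summable. Let $m$ be large, and define $\sigma>0$ by
$e^{-\sigma\eta/2}=e_m/\eta$. Call $n\in W_m$ \emph{safe} if
$\beta(n)^{c/\alpha(n)}\le e_m/\eta$, that is, if
\begin{equation}\label{safe}
\beta(n)^\kappa e^{\sigma\alpha(n)}\le1 .
\end{equation}
This is a deterministic property. By Markov's inequality, the unsafe indices in
$W_m\setminus E$ have $a$-mass at most $\eta$.

For each block $I_j$ that contains a safe index of $W_m$, let $n_j$ be the last
one, and let $\chi_j$ be the indicator of $\{\osc_b(\zeta,P'(n_j))>\delta\}$.
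The safe indices in $B\cap W_m$ have mass at most $\sum_jA_j\chi_j$. By (S2),
$\sum_jA_j\le2$ over these blocks. From \eqref{oneblock}, \eqref{safe} and
$e^y-1\le ye^y$ we get
\[
\E[e^{\sigma A_j\chi_j}|\F_{k_j}]
\le1+C\beta(n_j)^{2\kappa}\sigma A_je^{\sigma A_j}
\le1+C\beta(n_j)^\kappa\sigma A_j\le e^{\sigma\eta A_j/4}.
\]
The last step holds for large $m$ because $\beta(n)\to0$.

Split the blocks into residue classes modulo $T+1$. Since $n_j<k_{j+T+1}$, the
variable $\chi_j$ is $\F_{k_{j+T+1}}$-measurable. Successive conditioning gives,
for each class $\mathcal J$,
\[
P\Big(\sum_{j\in\mathcal J}A_j\chi_j>\eta\Big)
\le e^{-\sigma\eta+\sigma\eta/2}=e_m/\eta .
\]
By the Borel--Cantelli lemma, $\limsup_ma(B\cap W_m)\le(T+2)\eta$ almost surely.
Let $\eta\downarrow0$ along a sequence.
\end{proof}

We turn to the Markov noise. Fix a countable dense subset of $C(S^{(i)})$, and a
countable set of Lipschitz functions dense in $C_0(\R^d)$. List the products
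$\varphi(x)f(z)$ of their members as $u_\ell$, rescaled to be bounded by $1$ and
$1$-Lipschitz in $x$. Define the bounded martingale differences
\[
\zeta^{i,\ell}_{n+1}=u_\ell(x_n,Z^{(i)}_{n+1})-Q^{(i)}_nu_\ell(x_n,\cdot).
\]

\begin{lem}\label{avg}
Fix a sample point and let $(i,\gamma)$ be $(1,a)$ or $(2,b)$. Let
$\K\subset\R^d$ be compact, and let $J_r$ be intervals with $\min J_r\to\infty$
and $\gamma(J_r)\to\tau\in(0,\infty)$. Suppose that, for every $\ell$, the
quantities
\[
\var_\gamma(J_r),\quad\osc_\gamma(\zeta^{i,\ell},J_r),\quad
\sum_{n\in J_r}\gamma(n)\min(2,|x_{n+1}-x_n|),\quad
\sum_{n\in J_r}\gamma(n)\dist(x_n,\K)
\]
tend to zero. Then every limit point of $\tau^{-1}\sum_{J_r}\gamma(n)V^{(i)}_n$
lies in $\co F^{(i)}(\K)$.
\end{lem}
\begin{proof}
We drop the index $i$. Let $\nu_r$ give mass $\gamma(n)/\gamma(J_r)$ to
$(x_n,Z_n,V_n,Q_n)$ for $n\in J_r$. Since
$|x_n|+|V_n|\le C(1+\dist(x_n,\K))$, these measures are tight and $v$ is
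uniformly integrable. Any limit point $\nu$ is carried by
$\Gamma\cap\{x\in\K\}$. It suffices to show that $\int v\,d\nu\in\co F(\K)$.

With $y_n=u_\ell(x_n,Z_n)$,
\[
Q_nu_\ell(x_n,\cdot)-y_n=-\zeta^\ell_{n+1}
+[u_\ell(x_n,Z_{n+1})-y_{n+1}]+[y_{n+1}-y_n].
\]
Multiply by $\gamma(n)$ and sum over $J_r$. The first two sums on the right
vanish in the limit by hypothesis. By summation by parts, the third is at most
$\var_\gamma(J_r)+o(1)$ in absolute value. Hence
$\int\varphi(x)(qf-f(z))\,d\nu=0$ for all listed $\varphi$ and $f$.

Disintegrate $\nu$ with respect to $x$. By density and countability, almost
every conditional law $\nu_x$ lies in $D(x)$. So $\int v\,d\nu$ is an average of
points of the compact set $F(\K)$.
\end{proof}

\begin{lem}\label{attr}
For all $R,\epsilon>0$ there is an integer $T\ge1$ such that every solution of
$\dot w\in F^{(2)}(\theta,w)$ with $|\theta|,|w(0)|\le R$ satisfies
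$\dist((\theta,w(T)),\Lambda)<\epsilon$.
\end{lem}
\begin{proof}
Fix $\theta^0$. Let $H$ be a closed ball containing $\{|w|\le R\}$ and the
$\epsilon$-neighbourhood of $\lambda(\theta^0)$. For the parameter $\theta^0$,
all solutions from $H$ stay within $\epsilon/4$ of $\lambda(\theta^0)$ from some
time $T_0>0$ on.

Apply compactness of solution sets to
$(\dot\theta,\dot w)\in\{0\}\times F^{(2)}$. It gives a neighbourhood of
$\theta^0$, of radius less than $\epsilon/2$, for whose points all solutions
from $H$ are within $\epsilon/2$ of $\lambda(\theta^0)$ on $[T_0,2T_0]$.
Restarting at $T_0,2T_0,\dots$ extends this to $[T_0,\infty)$. Cover
$\{|\theta|\le R\}$ by finitely many such neighbourhoods, and take $T$ larger
than their times $T_0$.
\end{proof}

On $\Omega_s$, let $\Lambda_*$ be the compact set
$\Lambda\cap\{|\theta|\le1+\sup_n|\theta_n|\}$.

\begin{lem}[Faster timescale result]\label{fast}
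Under (A1)--(A3) and (S1)--(S4),
$\sum_{n\in W_m}a(n)\dist(x_n,\Lambda_*)\to0$ almost surely on $\Omega_s$.
\end{lem}
\begin{proof}
On $\Omega_s$ the sums $\sum_{W_m}a(n)(1+|x_n|)$ are bounded, by \eqref{ui} with
$T=0$. Lemma \ref{own} with $\gamma(n)=a(n)(1+|x_n|)$ therefore gives, almost
surely on $\Omega_s$,
\begin{equation}\label{slownoise}
\osc_a(M^{(1)},W_m)\to0 .
\end{equation}
Apply Lemma \ref{key}, for all $T$ and rational $\delta$, to the countably many
noises $\zeta^{2,\ell}$ and $M^{(2)}_{n+1}1_{\{|x_n|\le N\}}$, $N\in\mathbb N$.
Fix a sample point of $\Omega_s$ at which all these conclusions hold.

Given negligible sets $E_1,E_2,\dots$, one negligible set $E$ contains all but
finitely many points of each. Indeed, choose $m_1<m_2<\cdots$ with
$a((E_1\cup\dots\cup E_r)\cap W_m)\le1/r$ for $m\ge m_r$, and let $E$ agree with
this union on $W_m$ for $m_r\le m<m_{r+1}$. Using (S3), we thus get a negligible
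$E$ such that, for every $T$ and each of the above noises $\zeta$,
\begin{equation}\label{good}
\osc_b(\zeta,P_T(n))+\var_b(P_T(n))\to0\qquad(n\to\infty,\ n\notin E).
\end{equation}

By (S2), $a(P_T(n))\to0$, so $P_T(n)$ eventually meets at most two windows. For
every $R$,
\[
\sum_{k\in P_T(n)}a(k)|V^{(1)}_k|
\le C(1+R)\,a(P_T(n))+K\sum_{k\in P_T(n)}a(k)(|w_k|-R)^+ .
\]
Together with \eqref{ui} and \eqref{slownoise}, this gives
\begin{equation}\label{frozen}
\max_{k\in P_T(n)}|\theta_k-\theta_n|\to0 .
\end{equation}

Fix $R\ge\sup_n|\theta_n|$ and $\epsilon\in(0,1)$, and take $T$ from Lemma
\ref{attr}. We claim that
\begin{equation}\label{claim}
\dist(x_n,\Lambda)\le\epsilon\quad
\text{for all large $n\notin E$ with }|w_{n[T]}|\le R .
\end{equation}
Otherwise take a sequence of counterexamples $n\to\infty$ along which
$\theta_n\to\theta$. Put $R'=(R+1+K(1+R)T)e^{KT}$ and fix an integer
$N\ge R+R'$. By \eqref{good}, the noise truncated at level $N$ eventually has
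oscillation at most $1$ on $P_T(n)$. Induction on $k$ with the discrete Gronwall
inequality then shows that $|w_k|\le R'$ for $n[T]\le k\le n$, and that the
truncation is inactive there.

Interpolate these $w_k$ on the faster clock, starting at time $0$. The durations
tend to $T$. By \eqref{good}, the paths differ by $o(1)$ from paths with a
common Lipschitz constant. A subsequence therefore converges uniformly to a
Lipschitz path $\tilde w$ on $[0,T]$. Also
$\max_{k\in P_T(n)}|x_{k+1}-x_k|\to0$.

For $0\le\tau<\tau'\le T$, apply Lemma \ref{avg} to the intervals
$\{k\in P_T(n):\tau\le s(k)-s(n[T])<\tau'\}$, with
$\K=\{\theta\}\times\tilde w([\tau,\tau'])$. Its hypotheses follow from
\eqref{good}, \eqref{frozen} and the uniform convergence. We obtain \eqref{quot}
for $\tilde w$ and $F^{(2)}(\theta,\cdot)$. So $\tilde w$ is a solution with
$|\tilde w(0)|\le R$. As $x_n\to(\theta,\tilde w(T))$, this contradicts Lemma
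\ref{attr} and proves \eqref{claim}.

It follows that
\[
\limsup_ma\big(\{n\in W_m:\dist(x_n,\Lambda)>\epsilon\}\big)
\le\sup_T\limsup_m\sum_{n\in W_m}a(n)(|w_{n[T]}|-R+1)^+ .
\]
Letting $R\to\infty$ shows that $\{n:\dist(x_n,\Lambda)>\epsilon\}$ is
negligible. Outside this set, $\dist(x_n,\Lambda_*)\le\epsilon$. On it, use
$\dist(x_n,\Lambda_*)\le C+R+(|w_n|-R)^+$ and \eqref{ui}. Since $\epsilon$ is
arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Lemma \ref{fast}.

For (ii), put $e_{n+1}=\min(2,|x_{n+1}-x_n|)$. Then
$\E[e_{n+1}|\F_n]\le C(a(n)+b(n))(1+|x_n|)$. Apply Lemma \ref{own} with
$\gamma=a$ to $e_{n+1}-\E[e_{n+1}|\F_n]$ and to each $\zeta^{1,\ell}$. Almost
surely on $\Omega_s$,
\begin{equation}\label{slowavg}
\sum_{n\in W_m}a(n)e_{n+1}\to0,\qquad\osc_a(\zeta^{1,\ell},W_m)\to0 .
\end{equation}
We have $|V^{(1)}_n|\le C(1+\dist(x_n,\Lambda_*))$. Lemma \ref{fast} and
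\eqref{slownoise} then give
$|\bar\theta(u+\tau)-\bar\theta(u)|\le C\tau+o(1)$ as $u\to\infty$, uniformly in
$\tau\in[0,1]$. So $\bar\theta$ is uniformly continuous, its limit set is $L$,
and the limit points of its translates are Lipschitz.

Let $u_r\to\infty$ and $\bar\theta(u_r+\cdot)\to\tilde\theta$. For $\tau<\tau'$
put
\[
J_r=\{n:\tau\le t(n)-u_r<\tau'\},\qquad\Theta=\tilde\theta([\tau,\tau']),\qquad
\K=\Lambda\cap\{\theta\in\Theta\}.
\]
Given $\epsilon>0$, compactness provides $\delta>0$ such that
$\dist(x,\Lambda_*)<\delta$ and $\dist(\theta,\Theta)<\delta$ imply
$\dist(x,\K)<\epsilon$. Hence, for large $r$ and $n\in J_r$,
\[
\dist(x_n,\K)\le\epsilon
+(1+\delta^{-1}\operatorname{diam}\Lambda_*)\dist(x_n,\Lambda_*).
\]
Each $J_r$ meets a bounded number of windows. So (S1), \eqref{slowavg} and Lemma
\ref{fast} verify the hypotheses of Lemma \ref{avg}. With \eqref{slownoise},
that lemma gives \eqref{quot} for $\tilde\theta$ and $\hat h$. Thus
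$\tilde\theta$ solves \eqref{slow}, and Lemma \ref{bhs} completes the proof of
(ii).

For (iii), apply Lemma \ref{own} with $\gamma=b$ and the intervals $I_j$. Under
(S5) it gives \eqref{good} with $E=\emptyset$. Now \eqref{claim} with
$R\ge\sup_n|x_n|$ yields $\dist(x_n,\Lambda)\to0$. Since $\Lambda$ is closed,
(iii) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mono}]
Necessity is part of Theorem \ref{converse}, proved in the next section. For
sufficiency, both sequences have finite total variation, which gives (S1) and
(S3). Also $a(n)/b(n)\to0$ gives (S2).

To check (S4), write $p=p_1$ and $b^*_j=b(\min I_j)$, and consider only large
$j$. The block $I_j$ has at most $2/b^*_{j+1}$ elements. H\"older's inequality
gives $A_j^p(b^*_{j+1})^{p-1}\le2^{p-1}\sum_{I_j}a(n)^p$, which is summable in
$j$. The series $\sum_j[(b^*_j)^{p-1}-(b^*_{j+\ell+1})^{p-1}]$ has non-negative
terms and telescopes to at most $C(1+\ell)$. Therefore
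\begin{equation}\label{lag}
\sum_jA_{j+\ell}^p\,(b^*_j)^{p-1}\le C(1+\ell),\qquad\ell\ge0 .
\end{equation}
For $n\in I_j$ we have $\beta_T(n)\le b^*_{j-T}\le1/2$. Hence
\[
\sum_{n\in I_j}a(n)\beta_T(n)^{c/\alpha(n)}
\le A_j\,2^{p-1-c/A_j}(b^*_{j-T})^{p-1}\le CA_j^p(b^*_{j-T})^{p-1}.
\]
By \eqref{lag}, (S4) holds with $E=\emptyset$.
\end{proof}

\section{Discussion on the assumptions: Necessity and stability}\label{sec:disc}

\subsection{\textit{Necessity of the step-size conditions}}

Choose $n_0$ with $a(n),b(n)\le1/2$ for $n\ge n_0$, and recall that
$1-y\ge e^{-2y}$ on $[0,1/2]$. For $(\gamma,p)=(a,p_1)$ or $(b,p_2)$, consider
\[
y_{n+1}=y_n+\gamma(n)(-y_n+e_{n+1}),\qquad y_0=0,
\]
with one of two perturbations. In both cases the iterates are uniformly bounded
and the averaged dynamics is $\dot y=-y$.

\emph{Markov perturbation.} Put $U_0=1$, let $U_{n+1}\in\{-1,1\}$ be a sign of
$\gamma(n+1)-\gamma(n)$, and take $e_{n+1}=U_n-U_{n+1}$. This is a function of
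the controlled chain $Z_n=(U_n,U_{n+1})$, which moves from $(u,u')$ to
$(u',u'')$ under the control $u''$. Every ergodic occupation measure gives
$u-u'$ mean zero. The variable $y'_n=y_n+\gamma(n)U_n$ satisfies
\[
y'_{n+1}=(1-\gamma(n))y'_n+\gamma(n)^2U_n+|\gamma(n+1)-\gamma(n)| .
\]
Hence, for intervals $J=[k,n)$ with $k\ge n_0$ and $\gamma(J)\le T$,
\begin{equation}\label{lower1}
y_n\ge e^{-2T}\var_\gamma(J)-o(1)\qquad(n\to\infty).
\end{equation}

\emph{Martingale perturbation.} We use the standard device of rare large jumps.
Let $\xi_n$, $n\ge n_0$, be independent, equal to $\pm1$ with probability
$\gamma(n)^p/2$ each, and $0$ otherwise. Put
$e_{n+1}=\xi_n\gamma(n)^{-1}1_{\{|y_n|\le1/2\}}$, with $e_{n+1}=0$ if $n<n_0$ or
$\gamma(n)=0$. This is a $p$-noise, and $|y_n|\le3/2$. We always have
$|y_{n+1}|\ge(1-\gamma(n))|y_n|$, and $\xi_k\ne0$ implies $|y_{k+1}|\ge1/4$. So
\begin{equation}\label{lower2}
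|y_n|\ge e^{-2T}/4\qquad\text{if }k<n,\ \xi_k\ne0,\ \gamma([k,n))\le T .
\end{equation}

\begin{proof}[Proof of Theorem \ref{converse}]
\emph{Failure of (S1) or (S5).} If (S1) fails, take $\theta=y$ with $\gamma=a$,
and $w\equiv0$ with drift $-w$. If $\var_a(W_m)\not\to0$, use \eqref{lower1}. If
$\sum_na(n)^{p_1}=\infty$, use \eqref{lower2} and the second Borel--Cantelli
lemma. In either case $\theta_n\not\to0$ almost surely. Exchanging the two
iterates treats (S5).

For the other cases we use a slower coordinate of the form
\begin{equation}\label{detector}
\vartheta_{n+1}=\vartheta_n+a(n)(|y_n|-\vartheta_n).
\end{equation}
Summing over $W_m$ shows that $\vartheta_n\to0$ forces
$\sum_{W_m}a(n)|y_n|\to0$.

\emph{Failure of (S2).} Suppose $A_j\ge\delta$ infinitely often, where
$0<\delta\le1$. Let $U_n\in\{0,1\}$ be a chain whose next state is the control.
Starting from zero, put
\[
\theta'_{n+1}=\theta'_n+a(n)(U_n-\theta'_n),\qquad
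w_{n+1}=w_n+b(n)(\theta'_n-w_n).
\]
Let $\theta=(\theta',\vartheta)$, with $y_n=\theta'_n-w_n$ in \eqref{detector}.
Then $\lambda(\theta)=\theta'$, and \eqref{slow} has the global attractor
$[0,1]\times\{0\}$.

If $U_n$ is kept at $0$, then $\theta'_n$ and $w_n$ tend to zero. So we can
choose successively blocks beyond $n_0$ with $A_j\ge\delta$, and set $U_n=1$
exactly on them, in such a way that $w_k\to0$ along their first indices $k$. On
such a block $\theta'_n$ is non-decreasing, so
$w_n\le w_k+(1-e^{-2})\theta'_n$. Also $\theta'_n\ge1-e^{-(t(n)-t(k))}$. Thus
$y_n\ge e^{-2}(1-e^{-\delta/2})-o(1)$ whenever $\delta/2\le t(n)-t(k)<\delta$.
These indices have mass $\delta/2+o(1)$ and meet at most two windows. Hence
$\vartheta_n\not\to0$.

\emph{Failure of (S3).} Take $w=y$ with $\gamma=b$ and the Markov perturbation,
and take $\theta=\vartheta$. Then $\lambda\equiv0$ and \eqref{slow} is
$\dot\theta=-\theta$. By \eqref{lower1}, $|w_n|$ is bounded away from zero on a
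set that is not negligible. So $\theta_n\not\to0$.

\emph{Failure of (S4), with (S2) true.} Take the same system with the martingale
perturbation. Let (S4) fail for $T$ and $c$. Ignore indices with $a(n)=0$, and
put $z(n)=\beta_T(n)^{1/\alpha(n)}$. For $\eta\in(0,1/2)$ and large $m$, let
$z_m(\eta)\le1$ be the largest number such that
\[
H_m=\{n\in W_m:z(n)\ge z_m(\eta)\}
\]
has $a$-mass at least $\eta$. Then $\{n\in W_m:z(n)>z_m(\eta)\}$ has mass less
than $\eta$.

Suppose that $\sum_mz_m(\eta)^c<\infty$ for every $\eta$. Then
$\sum_mz_m(\eta_m)^c<\infty$ for some sequence $\eta_m$ that tends to zero
slowly enough. The negligible set
$E=\bigcup_m\{n\in W_m:z(n)>z_m(\eta_m)\}$ would then satisfy (S4) for $T$ and
$c$. So we can fix $\eta$ with $\sum_mz_m(\eta)^c=\infty$.

Let $m$ be large, so that the blocks meeting $W_m$ have total mass at most $2$.
Call such a block \emph{rich} if $a(H_m\cap I_j)\ge\eta A_j/4>0$. The other
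blocks carry at most $\eta/2$ of the mass of $H_m$. So the rich blocks have
$\sum A_j\ge\eta/2$. Put $\kappa=\min(\eta/2,c/(2p_2))$. By (S2) there is a
family $\mathcal J_m$ of rich blocks with
$\kappa\le\sum_{j\in\mathcal J_m}A_j\le2\kappa$.

For $j\in\mathcal J_m$ let $n_j=\min(H_m\cap I_j)$. Choose $k_j\in P_T(n_j)$
with $b(k_j)=\beta_T(n_j)\ge z_m(\eta)^{A_j}$. Let $G_m$ be the event that
$\xi_{k_j}\ne0$ for all $j\in\mathcal J_m$. Whether or not some $k_j$ coincide,
\[
P(G_m)\ge\prod_{j\in\mathcal J_m}b(k_j)^{p_2}\ge z_m(\eta)^{2\kappa p_2}
\ge z_m(\eta)^c .
\]
By (S2), all these $k_j$ lie in $W_{m-1}\cup W_m$. So the events $G_m$ are
independent along even $m$, and also along odd $m$. Almost surely infinitely
many of them occur. On $G_m$, \eqref{lower2} with $T+1$ in place of $T$ applies
to every $n\in H_m\cap I_j$, $j\in\mathcal J_m$. It gives
\[
\sum_{n\in W_m}a(n)|w_n|\ge\eta\kappa\,e^{-2(T+1)}/16 .
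\]
Hence $\theta_n\not\to0$ almost surely.
\end{proof}

\subsection{\textit{A criterion for the stability event}}

In the next lemma, $X_n$ plays the role of $\theta_n$ and $Y_n$ that of
$w_n-\lambda(\theta_n)$. The idea of comparing the faster iterate with the
running maximum of the slower one comes from \cite{mclz}. Here the comparison
can hold only in time average.

\begin{lem}\label{stab}
Let $p_1=2$, and let $(a,b)$ be non-increasing with $a(n)/b(n)\to0$ and
$\sum_na(n)^2<\infty$. Let $X_n,Y_n$ be adapted and square integrable, and put
$N_n=1+|X_n|+|Y_n|$. Suppose that $X_{n+1}=X_n+a(n)\xi_{n+1}$ and
$Y_{n+1}=Y_n+b(n)\xi'_{n+1}$. Suppose also that, from some deterministic index
on,
\begin{gather*}
\E[|\xi_{n+1}|^2+|\xi'_{n+1}|^2\,|\,\F_n]\le KN_n^2,\qquad
|\theta_n|\le K(1+|X_n|+a(n)N_n),\qquad|w_n|\le KN_n,\\
\langle X_n,\E[\xi_{n+1}|\F_n]\rangle\le-\mu|X_n|^2+K|X_n|(1+|Y_n|),\\
\langle Y_n,\E[\xi'_{n+1}|\F_n]\rangle\le-\mu|Y_n|^2+\epsilon_n|X_n|^2+K,
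\end{gather*}
where $K,\mu>0$ and $\epsilon_n\to0$ are deterministic. Then $P(\Omega_s)=1$.
\end{lem}
\begin{proof}
All recursions below start at a large deterministic index.

\emph{Step 1: second moments.} Expanding the squares gives $K_1>0$ and
$0\le\epsilon'_n\to0$ with
\begin{align}
\E[|X_{n+1}|^2|\F_n]&\le(1-\mu a(n))|X_n|^2+K_1a(n)(1+|Y_n|^2),\nonumber\\
\E[|Y_{n+1}|^2|\F_n]&\le(1-\mu b(n))|Y_n|^2+b(n)(\epsilon'_n|X_n|^2+K_1).
\label{ydrift}
\end{align}
Once $\epsilon'_n\le\mu^2/(4K_1)$, the bounds $\E|Y_n|^2\le H$ and
$\E|X_n|^2\le2K_1H/\mu$ propagate by induction for every
$H\ge\max(1,2K_1/\mu)$. So $\sup_n\E N_n^2<\infty$, and
$\sum_na(n)^2N_n^2<\infty$ almost surely.

\emph{Step 2: the faster variable.} Let $\psi_R(y)=(R^2+|y|^2)^{1/2}-R$. This
function is $1$-Lipschitz in $y$ and non-increasing in $R$, and
\[
(|y|-R)^+\le\psi_R(y)\le|y|^2(R^2+|y|^2)^{-1/2}.
\]
Fix $\rho>0$. Put $X^*_n=1+\max_{k\le n}|X_k|$ and
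$\Phi_n=\psi_{\rho X^*_n}(Y_n)$. Let $\Delta_{n+1}$ be
$\psi_{\rho X^*_n}(Y_{n+1})$ minus its conditional mean, so that
$\E\Delta_{n+1}^2\le Cb(n)^2$. Concavity of the square root and \eqref{ydrift}
give
\[
\Phi_{n+1}\le\psi_{\rho X^*_n}(Y_{n+1})
\le\Big(1-\frac{\mu b(n)}2\Big)\Phi_n
+\frac{b(n)}{2\rho}(\epsilon'_nX^*_n+K_1)+\Delta_{n+1}.
\]
Hence $\Phi_n\le\Psi_n+K_1/(\mu\rho)+o(1)X^*_n$, where $\Psi$ starts at zero and
$\Psi_{n+1}=(1-\mu b(n)/2)\Psi_n+\Delta_{n+1}$.

For fixed $T$ we can write
$\sum_{n\in W_m}a(n)\Psi_{n[T]}=\sum_kc_{k,m}\Delta_{k+1}$, with deterministic
$c_{k,m}\ge0$. For $k\in I_j$,
\[
\sum_mc_{k,m}\le\sum_{n>k}a(n)e^{-\mu(s(n)-T-s(k+1))/2}
\le C\sum_{\ell\ge0}e^{-\mu\ell/2}A_{j+\ell}.
\]
Now use orthogonality, the Cauchy--Schwarz inequality,
$\sum_{I_j}b(k)^2\le2b^*_j$ and \eqref{lag}:
\[
\sum_m\E\Big(\sum_{n\in W_m}a(n)\Psi_{n[T]}\Big)^2
\le C\sum_{\ell\ge0}e^{-\mu\ell/2}\sum_jb^*_jA_{j+\ell}^2<\infty .
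\]
So these window sums tend to zero almost surely. With
$\bar X_m=X^*_{\max W_m}$, we conclude that almost surely, for every $T$,
\begin{equation}\label{window}
\sum_{n\in W_m}a(n)\big(|Y_{n[T]}|-\rho\bar X_m\big)^+
\le\frac{2K_1}{\mu\rho}+o(1)\bar X_m .
\end{equation}

\emph{Step 3: the slower variable.} The same concavity bound gives
\[
\psi_1(X_{n+1})\le(1-\mu a(n))\psi_1(X_n)+Ka(n)(1+|Y_n|)+e_n .
\]
Here $e_n$ is $Ka(n)^2N_n^2$ plus a martingale difference of variance
$O(a(n)^2)$, so $\sum_ne_n$ converges almost surely. Iterate this inequality,
sum the $e_n$ by parts, and group the other terms by windows. The result is
\[
\bar X_m\le O(1)+K_2\max_{m'\le m}\sum_{n\in W_{m'}}a(n)|Y_n|,
\]
where $K_2$ depends only on $K$ and $\mu$. By \eqref{window} with $T=0$, the
right side is at most $O(1)+3\rho K_2\bar X_m$. The choice $\rho=1/(6K_2)$ shows
that $X_n$ is almost surely bounded.

By Step 1, $\theta_n$ is then bounded and $\sum_na(n)^2|w_n|^2<\infty$. Finally,
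\eqref{window} for integers $\rho\to\infty$, together with $|w_n|\le KN_n$,
gives \eqref{ui}.
\end{proof}

\section{Application: Off-policy temporal difference learning with linear
function approximation}\label{sec:app}

\subsection{\textit{Problem Definition}}

A finite Markov decision process with discount factor $\gamma\in(0,1)$ is run
under a behaviour policy $\pi_b>0$. It produces states $i_n$, actions $u_n$ and
rewards $R_n$, and we assume that $\{i_n\}$ is irreducible. We want to evaluate
a target policy $\pi$ using features $\phi$. Put
\[
Z_n=(i_n,u_n,i_{n+1}),\quad\phi_n=\phi(i_n),\quad\phi'_n=\phi(i_{n+1}),\quad
\rho_n=\pi(u_n|i_n)/\pi_b(u_n|i_n).
\]
Let $\F_n$ be generated by $Z_k$, $k\le n$, and $R_k$, $k<n$. For this
filtration, $Z_n$ is an irreducible Markov chain on the triples of positive
probability. We assume that $\E[R_n|\F_n]=r(Z_n)$ and $\E[R_n^2|\F_n]\le K$.

With expectations under the stationary law, define
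\[
\mathbf A=\E[\rho\phi(\phi-\gamma\phi')^T],\quad\mathbf C=\E[\phi\phi^T],\quad
\mathbf B=\gamma\E[\rho\phi'\phi^T],\quad\mathbf r=\E[\rho r\phi].
\]
Since $\rho$ has conditional mean one given the state,
$\mathbf C-\mathbf B=\mathbf A^T$. As in \cite{kb}, we assume that $\mathbf A$
and $\mathbf C$ are non-singular. The goal is to compute
$\theta^*=\mathbf A^{-1}\mathbf r$.

\subsection{\textit{The TDC Algorithm with importance-weighting}}

Let $\delta_n=R_n+\gamma\theta_n^T\phi'_n-\theta_n^T\phi_n$. Temporal difference
learning with gradient correction \cite{sutton,maei}, started from deterministic
values, is
\begin{align*}
\theta_{n+1}&=\theta_n+a(n)\rho_n[\delta_n\phi_n-\gamma\phi'_n\phi_n^Tw_n],\\
w_{n+1}&=w_n+b(n)[\rho_n\delta_n-\phi_n^Tw_n]\phi_n .
\end{align*}

\subsection{\textit{Convergence Proof}}

\begin{thm}\label{tdc}
Let $(a,b)$ be a non-increasing schedule with $\sum_na(n)^2<\infty$,
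$a(n)/b(n)\to0$, $a(n+1)/a(n)\to1$ and $b(n+1)/b(n)\to1$. Then
$\theta_n\to\theta^*$ almost surely.
\end{thm}
\begin{proof}
The system is classical, with drifts $h(x,z)$ and $g(x,z)$ affine in $x$. Both
martingale terms equal $\rho_n(R_n-r(Z_n))\phi_n$. So (A1) and (A2) hold with
$p_1=p_2=2$. Put $\lambda(\theta)=\mathbf C^{-1}(\mathbf r-\mathbf A\theta)$.
The averaged drifts are
\[
\bar g(x)=-\mathbf C(w-\lambda(\theta)),\qquad
\bar h(x)=-\mathbf A^T\mathbf C^{-1}\mathbf A(\theta-\theta^*)
-\mathbf B(w-\lambda(\theta)).
\]
Both $\mathbf C$ and $\mathbf A^T\mathbf C^{-1}\mathbf A$ are positive definite.
Hence (A3) holds, and $\{\theta^*\}$ is the global attractor of \eqref{slow}. By
Corollary \ref{mono}, it remains to show that $P(\Omega_s)=1$.

We use the Poisson equation method of \cite{bmp}. Let $\Pi$ be the transition
matrix of $Z_n$. The chain is finite and irreducible, so there are functions
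$f_1,f_2$, affine in $x$, with $f_1-\Pi f_1=h-\bar h$ and
$f_2-\Pi f_2=g-\bar g$. Put
\[
\theta'_n=\theta_n+a(n)f_1(x_n,Z_n),\qquad w'_n=w_n+b(n)f_2(x_n,Z_n).
\]
Then
\begin{align*}
\theta'_{n+1}-\theta'_n
={}&a(n)\big[h(x_n,Z_n)+M^{(1)}_{n+1}+f_1(x_n,Z_{n+1})-f_1(x_n,Z_n)\big]\\
&+\big[a(n+1)f_1(x_{n+1},Z_{n+1})-a(n)f_1(x_n,Z_{n+1})\big].
\end{align*}
The first bracket has conditional mean $\bar h(x_n)$. The second has conditional
$L^2$ norm $o(a(n))(1+|x_n|)$. The same holds for $w'_n$, with $b$ and $\bar g$.

Take $X_n=\theta'_n-\theta^*$ and $Y_n=w'_n-\lambda(\theta'_n)$. For large $n$,
$N_n$ is comparable to $1+|x_n|$. Since $a(n)=o(b(n))$, we have in the notation
of Lemma \ref{stab}
\[
\E[\xi_{n+1}|\F_n]=-\mathbf A^T\mathbf C^{-1}\mathbf AX_n-\mathbf BY_n+o(1)N_n,
\qquad\E[\xi'_{n+1}|\F_n]=-\mathbf CY_n+o(1)N_n ,
\]
where each $o(1)$ has a deterministic vanishing bound. This gives the two drift
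inequalities of that lemma. Its other hypotheses follow from linear growth and
the definitions of $X_n$ and $Y_n$.
\end{proof}

\begin{rmk}
The faster iterate can be unbounded in Theorem \ref{tdc}. Suppose that
$\rho_n\phi_n$ never vanishes. Let the errors $R_n-r(Z_n)$ be i.i.d., symmetric
and independent of the chain, with $P(|R_n-r(Z_n)|>y)=y^{-3}$ for $y\ge1$. Take
$a(n)=1/(n+1)$ and $b(n)=(n+1)^{-1/4}$. Since $\sum_nb(n)^3=\infty$, the second
Borel--Cantelli lemma gives $\limsup_nb(n)|M^{(2)}_{n+1}|=\infty$. Thus, almost
surely, $\sup_n|w_n|=\infty$ and yet $\theta_n\to\theta^*$.
\end{rmk}

\section{Conclusion}\label{sec:con}

Conditions (S1)--(S4) characterize the deterministic vanishing step sizes for
which the slower iterate of a stable two time-scale scheme with controlled
Markov noise always follows its averaged inclusion. Summability of a power of
the faster step sizes is needed for the faster iterate to converge, but not for
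the slower one. The necessity statement concerns the whole class of systems, and
a particular system may converge under weaker conditions. We have not treated
random step sizes or non-compact noise spaces.

\end{document}
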